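# The Time Complexity of General Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to decide whether a causal effect is identifiable from a causal graph and an arbitrary collection of experiments, a problem known as g-identifiability (gID). The algorithm of Lee, Correa and Bareinboim [2019] takes $O(mn^4)$ time for $n$ variables and $m$ experiments. We show that one c-component can be tested against one experiment in near-linear time, and that such a test can simulate any near-linear-time computation. On inputs of size $N$, classical identifiability (ID) is therefore complete, under near-linear-time reductions, for the problems that ask whether $N$ candidates all pass a near-linear-time test. The problem gID is complete for the corresponding problems with quantifiers $\forall\exists$. Our algorithm decides ID in $\tilde O(N^2)$ time and gID in $\tilde O(N^3)$ time. Lowering the first exponent would give an exponential speedup for satisfiability of general Boolean circuits, and lowering the second would do so for their $\forall\exists$-satisfiability. These conditional lower bounds hold with one treatment and one outcome. Finally, using fast matrix multiplication, we decide gID in expected time $O(mn^{2.81})$, and we show that the exponent of $n$ cannot fall below that of triangle detection.

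## 1 INTRODUCTION

Before estimating a causal effect, an analyst must know whether the available distributions determine it. For observational data this is the problem of *identification* (ID) [Pearl, 1995], which has complete algorithms [Tian and Pearl, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2006]. Bareinboim and Pearl [2012] allowed experiments on all subsets of a given set (zID). Lee et al. [2019] allowed any collection of experiments (gID), and Kivva et al. [2022] established the completeness of their criterion for positive distributions.

Much less is known about the cost of these decisions. Adjustment sets and front-door sets can be found in linear time [van der Zander et al., 2019, Wienöbst et al., 2024], but those criteria are incomplete. The complete algorithms are slower. Lee et al. bound theirs by $O(mn^4)$. Recent work analyzes the recursion of ID [Lodato et al., 2026] and uses the bound $O(n^2(n+e))$ for a graph with $e$ edges [Väänänen et al., 2026]. The closest lower bounds we know concern other tasks. Moralization and latent projection are as hard as Boolean matrix multiplication [Wienöbst et al., 2025], and designing the cheapest sufficient experiments is NP-hard [Akbari et al., 2022]. We know of no earlier superlinear lower bound, conditional or otherwise, for deciding ID or gID. Two examples show where the work arises.

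**Example 1. (Many mediators)** In the chain $A\to B\to X\to S\to Y$ with $A\leftrightarrow X$ and $A\leftrightarrow S$, the effect $P_x(y)$ is identifiable. Adding $B\leftrightarrow S$ creates a hedge. With many variables of each of the types $A$, $B$ and $S$, every mediator $S$ can have its own hedge among the causes of $X$. The algorithm examines those causes again for each mediator. □

**Example 2. (A library of experiments)** In the same graph, an experiment on $B$ removes the hedge. Given many mediators and many experiments, we must decide whether each mediator has some experiment that removes all its hedges. This gives three nested loops, over mediators, experiments and the graph. □

We ask whether work can be shared across these loops. Our contributions are as follows.

1. We construct graphs with one treatment and one outcome in which the search for a hedge runs an arbitrary program. The mediator and the experiment supply its two arguments. This gives conditional lower bounds with exponent 2 for ID and exponent 3 for gID in the input size. It also shows that ID is P-complete (Sec. 3).
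2. We decide gID in $O(km(n+e)\log^2 n)$ time, where $k\le n$ is the number of c-components in the query. This matches both exponents and gives unconditional completeness theorems (Sec. 4).
3. For dense graphs, we share work through matrix multiplication and obtain expected time $O(mn^{2.81})$ (Sec. 4.1).

## 2 PRELIMINARIES

A causal graph $\mathcal G$ has a set $\mathbf V$ of $n$ vertices and $e$ directed or bidirected edges, with no directed cycle. We write $\mathcal G[\mathbf F]$ for an induced subgraph. Its *c-components* are the connected components of its bidirected edges.

An instance of gID consists of $\mathcal G$, disjoint sets $\mathbf X$ and $\mathbf Y\ne\emptyset$, and a list $\mathbb Z$ of $m\ge1$ subsets of $\mathbf V$. It asks whether the distributions $P_{\mathbf z}(\mathbf V\setminus\mathbf Z)$, for all $\mathbf Z\in\mathbb Z$ and all $\mathbf z$, determine $P_{\mathbf x}(\mathbf y)$ in every model with graph $\mathcal G$ in which they are positive. The size of the instance is
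$$N=n+e+\sum_{\mathbf Z\in\mathbb Z}(1+|\mathbf Z|).$$
ID is the case $\mathbb Z=\{\emptyset\}$. In zID the input lists one set, and all its subsets are available.

The *target components* are the c-components of $\mathcal G[An(\mathbf Y)_{\mathcal G\setminus\mathbf X}]$, where ancestors include $\mathbf Y$ itself. We denote their number by $k$. They can be computed in linear time.

**Definition 1 (Hull).** Let $\mathbf S$ be a target component. A set $\mathbf F\supseteq\mathbf S$ is *admissible* for $\mathbf S$ if $\mathcal G[\mathbf F]$ is a single c-component and every vertex of $\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$. For $\mathbf Z$ disjoint from $\mathbf S$, the *hull* of $\mathbf S$ under $\mathbf Z$ is the largest admissible set that avoids $\mathbf Z$. We say that $\mathbf Z$ *clears* $\mathbf S$ if they are disjoint and this hull equals $\mathbf S$.

The hull exists because admissible sets are closed under union. It is the hedge hull of Akbari et al. [2022]. By acyclicity, every vertex of an admissible set has a directed path to $\mathbf S$ inside the set. We use the known criterion in the following form.

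**Proposition 1** ([Lee et al., 2019, Kivva et al., 2022])**.** *$P_{\mathbf x}(\mathbf y)$ is g-identifiable from $\mathbb Z$ if and only if every target component is cleared by some $\mathbf Z\in\mathbb Z$.*

Running times refer to a random-access machine with words of logarithmic length and the usual arithmetic and Boolean instructions. The notation $\tilde O$ hides polylogarithmic factors.

## 3 LOWER BOUNDS FOR G-IDENTIFIABILITY

We first describe the problems that will be reduced to identification. They are random-access, alternating versions of the classes with limited nondeterminism of Buss and Goldsmith [1993].

**Definition 2 ($\forall\exists$-problem).** A *test* is a deterministic program $T$ that takes a string $w$ of $N$ words and integers $1\le i,j\le N$, and halts in $\tilde O(N)$ steps. Its *$\forall\exists$-problem* asks, given $w$, whether for every $i$ there is a $j$ such that $T(w,i,j)$ accepts. If $T$ ignores $j$, we call this a *$\forall$-problem*.

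Exhaustive search solves these problems in $\tilde O(N^3)$ and $\tilde O(N^2)$ time, respectively. For example, deciding whether a graph has diameter at most a given number is a $\forall$-problem: the test runs a search from vertex $i$.

### NETWORKS AND THEIR CAUSAL GRAPHS

**Definition 3 (Network).** A *network* is a finite set of nodes with a designated output $o$. Each node is a left input, a right input, or a gate $g=u\wedge v$ or $g=u\vee v$, where $u,v$ are nodes. Cycles are allowed. For a set $I$ of inputs, $\operatorname{cl}(I)$ is the smallest set that contains $I$, every $\wedge$-gate with both arguments in the set, and every $\vee$-gate with an argument in the set. Its members are said to *fire*.

We represent the firing of a node by the absence of a vertex from the hull. A vertex with two children loses its directed paths when both are absent, which gives $\wedge$. A vertex with one child and one bidirected neighbor is lost when either is absent, which gives $\vee$.

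**Definition 4 (Causal graph of a network).** Fix a network, sets $I_1,\dots,I_p$ of left inputs, and sets $J_1,\dots,J_m$ of right inputs. Create vertices $X,Y,H,S_1,\dots,S_p$, vertices $A_g,B_g$ for every node $g$, and a vertex $C_g$ for every $\vee$-gate. Add the following edges.

| For | Edges |
|---|---|
| the whole graph | $H\to X$, $\ X\leftrightarrow A_o$ |
| each $i\le p$ | $X\to S_i\to Y$, $\ H\leftrightarrow S_i$ |
| each node $g$ | $B_g\to X$, $\ B_g\leftrightarrow A_g$ |
| a left input $g$ | $A_g\to X$, and $A_g\leftrightarrow S_i$ whenever $g\notin I_i$ |
| a right input $g$ | $A_g\to X$, $\ A_g\leftrightarrow H$ |
| $g=u\wedge v$ | $A_g\to B_u$, $\ A_g\to B_v$, $\ A_g\leftrightarrow H$ |
| $g=u\vee v$ | $A_g\to C_g\to B_u$, $\ C_g\leftrightarrow A_v$, $\ A_g\leftrightarrow H$ |

The query is $P_x(y)$, and the experiments are $\mathbf Z_j=\{A_g:g\in J_j\}$.

Directed edges follow the order $H,A,C,B,X,S,Y$, so the graph is acyclic even when the network is not. For a network with $\nu$ nodes and $\lambda$ left inputs, it has $O(\nu+p(\lambda+1))$ vertices and edges.

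**Lemma 1.** *In this graph, $P_x(y)$ is g-identifiable if and only if for every $i$ there is a $j$ such that $o\in\operatorname{cl}(I_i\cup J_j)$.*

*Proof.* The ancestors of $Y$ in $\mathcal G\setminus\{X\}$ are $Y$ and the $S_i$. No two of them are joined by a bidirected edge, so each is a target component. Every experiment clears $\{Y\}$, since $Y$ has no bidirected edge. By Prop. 1, it suffices to show that $\mathbf Z_j$ clears $\{S_i\}$ exactly when $o$ fires on $I_i\cup J_j$.

(Case: $o$ does not fire) Let $\mathbf F$ consist of $S_i,H,X$ and all vertices $A_g,B_g,C_g$ for which $g$ does not fire. This set avoids $\mathbf Z_j$. An unfired $\wedge$-gate has an unfired argument, and both arguments of an unfired $\vee$-gate are unfired. Hence every vertex of $\mathbf F$ other than $S_i$ has a child in $\mathbf F$.

For connectivity, $H$ is joined to $S_i$. Each $A_g\in\mathbf F$ is joined to $H$ or, if $g$ is a left input, to $S_i$. Each of the vertices $B_g,C_g,X$ in $\mathbf F$ is joined to an $A$-vertex of $\mathbf F$. Thus $\mathbf F$ is admissible, and $\mathbf Z_j$ does not clear $\{S_i\}$.

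(Case: $o$ fires) Let $\mathbf F$ be the hull. It contains neither $Y$ nor any other $S_{i'}$, since these have no directed path to $S_i$. Each vertex $B_g$, $C_g$ or $X$ has exactly one bidirected neighbor, and it can belong to $\mathbf F$ only if that neighbor does. Put $\Lambda=\{g:A_g\notin\mathbf F\}$.

- If $g\in J_j$, then $A_g\in\mathbf Z_j$, so $g\in\Lambda$.
- If $g\in I_i$, then every bidirected neighbor of $A_g$ in $\mathbf F$ is a $B$-vertex, a $C$-vertex or $X$. These have no other bidirected neighbor. So $A_g$ cannot be connected to $S_i$, and $g\in\Lambda$.
- If $g=u\wedge v$ and $u,v\in\Lambda$, then $B_u,B_v\notin\mathbf F$. So $A_g$ has no child in $\mathbf F$, and $g\in\Lambda$.
- If $g=u\vee v$ and $u\in\Lambda$, then $C_g$ has no child in $\mathbf F$. If instead $v\in\Lambda$, then $C_g$ has no bidirected neighbor in $\mathbf F$. Either way $C_g\notin\mathbf F$, and so $g\in\Lambda$.

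Therefore $\Lambda\supseteq\operatorname{cl}(I_i\cup J_j)$, which gives $A_o\notin\mathbf F$ and then $X\notin\mathbf F$. Since $X$ is the only parent of $S_i$, we conclude that $\mathbf F=\{S_i\}$. □

### 3.1 SIMULATING AN ARBITRARY TEST

It is convenient to describe networks by *rules* $u_1\wedge\dots\wedge u_r\Rightarrow g$, where $g$ is not an input. Making each $g$ the disjunction of its rule bodies gives a network of size linear in the description. A non-input node with no rule is defined by $g=g\wedge g$ and never fires. We also keep a left input $\top$ that belongs to every $I_i$.

A bit $z$ is represented by two nodes, $[z=0]$ and $[z=1]$. A Boolean gate then takes at most four rules, one for each row of its truth table, and a constant takes one rule with body $\top$. Thus every Boolean circuit becomes a network of linear size. To supply integers $i$ and $j$, we let $I_i$ and $J_j$ contain the nodes that represent their binary digits.

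Acyclic circuits are not known to simulate random access with small overhead. Circuits with cycles can do so, as shown by Heath et al. [2023] and Heath [2023]. We need the following version of their result, which is proved in Appendix A.

**Lemma 2.** *Fix a test $T$. Given $w$ of length $N$, one can construct in $\tilde O(N)$ time a network with $O(\log N)$ inputs whose output fires on $I_i\cup J_j$ exactly when $T(w,i,j)$ accepts. If $T$ ignores $j$, no right inputs are needed.*

**Theorem 1.** *Every $\forall\exists$-problem reduces to gID, and every $\forall$-problem reduces to ID, by a deterministic many-one reduction running in $\tilde O(N)$ time. The instances produced have one treatment and one outcome, and each experiment involves $O(\log N)$ variables.*

*Proof.* Apply Def. 4 to the network of Lemma 2 with $p=m=N$. For a $\forall$-problem take $m=1$ and $J_1=\emptyset$. The instance can be written in $\tilde O(N)$ time, and Lemma 1 shows that it has the correct answer. □

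### 3.2 CONSEQUENCES OF A FASTER ALGORITHM

Below, $\Phi$ is an arbitrary Boolean circuit with $\ell$ inputs and size $s\ge\ell$.

**Theorem 2.** *Let $0<\varepsilon\le1$. The following hold even for queries with one treatment and one outcome.*

*(a) If ID is decidable in time $O(N^{2-\varepsilon})$, then satisfiability of $\Phi$ is decidable in time $2^{(1-\varepsilon/2)\ell}\operatorname{poly}(s)$.*

*(b) If gID is decidable in time $O(N^{3-\varepsilon})$, then the sentence*
$$\forall u\in\{0,1\}^{\lceil\ell/3\rceil}\ \ \exists v\in\{0,1\}^{\ell-\lceil\ell/3\rceil}:\ \Phi(u,v)=1$$
*is decidable in time $2^{(1-\varepsilon/3)\ell}\operatorname{poly}(s)$.*

*(c) If ID is decidable deterministically in time $N^2/(\log N)^{\omega(1)}$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*(d) ID is P-complete under logarithmic-space reductions.*

*Proof.* Split the inputs of $\Phi$ into groups of $\ell_1,\ell_2,\ell_3$ bits, and form the circuit
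$$\Phi'(i,j)=\bigvee_{h\in\{0,1\}^{\ell_3}}\Phi(i,j,h).$$
Convert it to a network and apply Def. 4, with one $S_i$ for each assignment to the first group and one experiment for each assignment to the second. The size of the instance and the time to write it are at most
$$(2^{\ell_1}+2^{\ell_2}+2^{\ell_3})\operatorname{poly}(s).$$

For (a), take $\ell_1=\lceil\ell/2\rceil$, $\ell_2=0$ and output $[\Phi'=0]$. This is an ID instance of size $2^{\ell/2}\operatorname{poly}(s)$. By Lemma 1, its effect is identifiable exactly when $\Phi$ is unsatisfiable.

For (b), let the first group be $u$, split $v$ as evenly as possible, and take output $[\Phi'=1]$. The instance has size $2^{\ell/3}\operatorname{poly}(s)$, and its effect is g-identifiable exactly when the sentence is true.

For (c), the instance in (a) has $\log_2 N\ge\ell/2$. The assumed algorithm therefore decides satisfiability in time $2^\ell\operatorname{poly}(s)/\ell^{\omega(1)}$. Williams [2013] proved that such a deterministic algorithm, for circuits of every polynomial size, implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

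For (d), evaluating a monotone circuit is P-complete [Goldschlager, 1977]. Such a circuit is already a network. Apply Def. 4 with $p=m=1$, with $I_1$ the set of true inputs and $J_1=\emptyset$. The construction needs logarithmic space. Membership in P is known and also follows from Thm. 4. □

The conclusion of (a) would refute the strong exponential time hypothesis [Impagliazzo and Paturi, 2001]. The conclusion of (b) would refute its $\forall\exists$ version [Abboud et al., 2022]. Both hypotheses concern formulas in conjunctive normal form, whereas our bounds need hardness only for general circuits. Part (d) shows that, unless $\mathrm{NL}=\mathrm P$, no complete identification criterion can be checked in nondeterministic logarithmic space, as d-separation can.

For bounds in terms of $n$, we return to Example 1.

**Theorem 3.** *Let $c\ge2$. If ID with one treatment and one outcome is decidable in time $O(n^c)$, then a triangle in an $n$-vertex graph can be detected in time $O(n^c)$.*

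*Proof.* Let $\Gamma$ be a simple undirected graph. Create $X,Y$ and, for each vertex $a$ of $\Gamma$, vertices $A_a,B_a,S_a$ with
$$B_a\to X\to S_a\to Y,\qquad A_a\leftrightarrow X.$$
For each ordered pair $(a,a')$ of adjacent vertices, add
$$A_a\to B_{a'},\qquad A_a\leftrightarrow S_{a'},\qquad B_a\leftrightarrow S_{a'}.$$
The target components of $P_x(y)$ are $\{Y\}$, which is cleared, and the sets $\{S_a\}$. If $a,a',a''$ form a triangle, then $\{S_a,X,A_{a'},B_{a''}\}$ is admissible for $\{S_a\}$.

Conversely, an admissible $\mathbf F\supsetneq\{S_a\}$ contains $X$ and no other $S$-vertex. Every $B$-vertex in $\mathbf F$ then has $S_a$ as its only bidirected neighbor in $\mathbf F$. A bidirected path from $X$ to $S_a$ in $\mathbf F$ must therefore end with an edge $A_{a'}\leftrightarrow S_a$. The vertex $A_{a'}$ has a child $B_{a''}\in\mathbf F$, and $B_{a''}\leftrightarrow S_a$. So $a,a',a''$ form a triangle. By Prop. 1, the effect is identifiable exactly when $\Gamma$ has no triangle. □

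## 4 A MATCHING ALGORITHM

We compute a hull by deleting one vertex at a time. Given $\mathbf F\supseteq\mathbf S$, call a vertex of $\mathbf F\setminus\mathbf S$ *removable* if it has no child in $\mathbf F$ or lies outside the c-component of $\mathbf S$ in $\mathcal G[\mathbf F]$. A removable vertex stays removable as $\mathbf F$ shrinks. Fix any numbering of the vertices.

**Algorithm 1** Deciding g-identifiability

1. **function** DECIDE($\mathbf X,\mathbf Y,\mathcal G,\mathbb Z$)
2. &emsp;**for** each target component $\mathbf S$ **do**
3. &emsp;&emsp;**if** no $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf S$ has PEEL($\mathbf S,\mathbf Z$) $=\mathbf S$ **then return** NO
4. &emsp;**return** YES
5. **function** PEEL($\mathbf S,\mathbf Z$)
6. &emsp;$\mathbf F\leftarrow\mathbf V\setminus\mathbf Z$
7. &emsp;**while** a vertex is removable **do** delete the first such vertex from $\mathbf F$
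8. &emsp;**return** $\mathbf F$

We use the deterministic structure of Holm et al. [2001]. Starting from an empty graph, it maintains a spanning forest under edge insertions and deletions in $O(\log^2n)$ amortized time per update. It returns the name and size of a vertex's component in $O(\log n)$ time, and it lists a component in $O(\log n)$ time per vertex. Hwang et al. [2015] applied dynamic connectivity to a similar pruning process in interdependent networks.

**Lemma 3.** PEEL *returns the hull and can be implemented in $O((n+e)\log^2n)$ time.*

*Proof.* While $\mathbf F$ contains the hull, no vertex of the hull is removable. So $\mathbf F$ always contains the hull. At termination $\mathbf F$ is admissible, and hence equals it.

Keep the number of surviving children of each vertex, the connectivity structure for the surviving bidirected edges, and a priority queue of removable vertices. Flag the vertices outside the c-component of $\mathbf S$.

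When $V$ is deleted, decrease the counters of its parents and delete its bidirected edges. Every component newly separated from $\mathbf S$ contains a former neighbor of $V$. So, for each unflagged former neighbor, test its connection to $\mathbf S$, and if the test fails, list and flag its component. Queue the vertices outside $\mathbf S$ that are newly flagged or childless. Each edge is inserted and deleted at most once, and each vertex is flagged at most once. □

**Theorem 4.** *Algorithm 1 decides gID deterministically in $O(km(n+e)\log^2n)$ time. In particular, gID takes $\tilde O(N^3)$ time and $\tilde O(mn^3)$ time. Both ID and zID take $\tilde O(N^2)$ time.*

*Proof.* There are at most $km$ calls to PEEL, so Prop. 1 and Lemma 3 give the first claim. In zID with experimental set $\mathbf Z$, enlarging an experiment disjoint from $\mathbf S$ can only shrink the hull. It therefore suffices to test $\mathbf Z\setminus\mathbf S$ for each $\mathbf S$. □

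The successful deletion orders also specify an estimand. Write $Q[\mathbf F]=P_{\mathbf v\setminus\mathbf f}(\mathbf f)$. From $Q[\mathbf F]$ one can sum out a vertex that is childless in $\mathbf F$, or pass to a c-component of $\mathcal G[\mathbf F]$ [Tian, 2002]. Each deletion either leaves the c-component of $\mathbf S$ unchanged or changes it by these two operations. Our time bounds include recording the orders, but not printing the expanded formula.

**Theorem 5 (Completeness).** *Under $\tilde O(N)$-time many-one reductions, gID is complete for $\forall\exists$-problems, and ID and zID are complete for $\forall$-problems. Hence, for every $c\ge1$, gID has an $\tilde O(N^c)$ algorithm if and only if every $\forall\exists$-problem does. The same holds for ID and $\forall$-problems.*

*Proof.* Hardness is Thm. 1, since ID is a special case of zID. For membership, consider the test that computes the target components and accepts if $i>k$, or if $j\le m$ and the $j$th experiment clears the $i$th component. It takes $\tilde O(N)$ time by Lemma 3. For ID and zID there is one experiment to try per component, so $j$ is unnecessary. □

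There is a reason why Thm. 2(b) uses two quantifiers. A positive answer to gID is certified by one experiment per component, and a negative answer by one component. Either certificate can be checked in $\tilde O(N^2)$ time. A deterministic reduction from plain satisfiability running in time $2^{\ell/3}\operatorname{poly}(s)$ would thus certify unsatisfiability in time $2^{2\ell/3}\operatorname{poly}(s)$. This would refute the nondeterministic strong exponential time hypothesis of Carmosino et al. [2016].

### 4.1 DENSE GRAPHS

By Thm. 3, improving the exponent in $\tilde O(mn^3)$ requires detecting triangles in time $O(n^{3-\varepsilon})$. Matrix multiplication does this, and we show that it also helps with gID. The difficulty is that each call to PEEL deletes vertices in its own order, which is not known in advance. We run each call on a sample of the edges and recover other edges when they become relevant. Thorup [1999] used sampling in a related way for decremental connectivity.

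Fix a power of two $b\le n^{1/3}$. Let $\mathcal R$ contain each edge of $\mathcal G$ independently with probability $1/b$. Consider one call to PEEL, with successive sets $\mathbf F_0\supset\mathbf F_1\supset\cdots$. This sequence does not depend on $\mathcal R$. Call an edge of $\mathcal G[\mathbf F_t]$ *exposed* at time $t$ in either of two cases:

- it is directed, and its tail has no child in $\mathcal R[\mathbf F_t]$;
- it is bidirected, and its ends lie in different c-components of $\mathcal R[\mathbf F_t]$.

An exposed edge stays exposed until one of its ends is deleted. The next proof is the sampling argument of Karger et al. [1995].

**Lemma 4.** *The expected number of edges that are ever exposed is at most $2nb$.*

*Proof.* Order the edges of $\mathcal G[\mathbf F_0]$ by decreasing survival time, breaking ties in a fixed way. Reveal their membership in $\mathcal R$ in this order. Call a directed edge *open* if no earlier sampled edge has the same tail. Call a bidirected edge open if earlier sampled bidirected edges do not connect its ends.

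Whenever an edge survives, all earlier edges survive. Hence every edge that is ever exposed is open. Openness is determined before an edge's membership is revealed, so the expected number of open edges is $b$ times the expected number of sampled open edges. The sampled open directed edges have distinct tails, and the sampled open bidirected edges form a forest. There are at most $2n$ in total. □

Partition $\mathbf V$ into $b^2$ blocks of size at most $\lceil n/b^2\rceil$. A *census* of a set $\mathbf W$ records, for every vertex and block, how many of that vertex's children lie in both $\mathbf W$ and the block. It records the same counts for bidirected neighbors.

**Lemma 5.** *Given adjacency matrices of $\mathcal G$ and adjacency lists of $\mathcal R$, a call to* PEEL *can be carried out with $O(b\log n)$ censuses and $\tilde O(n^2/b)$ additional expected time.*

*Proof.* Let $\mathcal L_t$ consist of $\mathcal R[\mathbf F_t]$ and the edges exposed at time $t$. It has the same childless vertices and the same c-components as $\mathcal G[\mathbf F_t]$. We run the procedure of Lemma 3 on $\mathcal L_t$, inserting newly exposed edges after each deletion and before updating removability. Each edge enters and leaves at most once. By Lemma 4, the expected cost is $\tilde O(n^2/b+nb)$.

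It remains to find the exposed edges. Maintain separate child counters and a separate connectivity structure for $\mathcal R[\mathbf F_t]$, and issue the following *requests*.

- When a vertex first has no sampled child, list its children in $\mathbf F_t$.
- When a deletion splits a sampled c-component, set aside one largest piece. For every other piece $\mathbf K$ and every vertex in it, list that vertex's bidirected neighbors in $\mathbf F_t\setminus\mathbf K$. At time zero, do this for every sampled c-component.

These requests find all newly exposed edges and list only exposed edges. Repetitions are discarded using a search tree. A piece that is not set aside has at most half the size of the component it came from. So each vertex has $O(\log n)$ requests, and the pieces processed have total size $O(n\log n)$. The expected total output is $O(nb\log n)$.

To answer a request, we first obtain the vertex's block counts for $\mathbf F_t\setminus\mathbf K$, taking $\mathbf K=\emptyset$ in the directed case. Take a census of the surviving set at time zero and after every $\lceil n/b\rceil$ deletions. If $|\mathbf K|\le n/b$, correct the vertex's counts in the latest such census by scanning $\mathbf K$ and the vertices deleted since. This costs $O(b^2+n/b)$. If $|\mathbf K|>n/b$, take one extra census of $\mathbf F_t\setminus\mathbf K$ for the whole piece. There are $O(b\log n)$ such pieces.

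Finally, scan the blocks with nonzero counts, at a cost of $O(n/b^2)$ per edge listed. The expected total is
$$\tilde O\big(n(b^2+n/b)+nb\cdot n/b^2\big)=\tilde O(n^2/b).\qquad\square$$

**Theorem 6.** *There is a randomized algorithm that always decides gID correctly and runs in expected time $O(mn^{2.81})$.*

*Proof.* Build the adjacency matrices and the sample in $O(n^2)$ time. For each experiment, run its at most $n$ calls to PEEL together. In each round, advance every unfinished call until it stops or asks for a census, and then supply all requested censuses. By Lemma 5 there are $O(b\log n)$ rounds.

For one block and one edge type, all counts in a round are given by one matrix product. Its first factor consists of the block's columns of the adjacency matrix. Its second factor contains the indicator vectors of the requested sets, restricted to the block. This product splits into $O(b^4)$ square products of order $\lceil n/b^2\rceil$.

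Square matrices of order $q$ can be multiplied in time $O(q^{2.38})$ [Coppersmith and Winograd, 1990]. A round therefore costs
$$O\big(b^2\cdot b^4\,(n/b^2)^{2.38}\big)=O(b^{1.24}n^{2.38}).$$
The expected time per experiment is $\tilde O(n^3/b+b^{2.24}n^{2.38})$. Taking $b=\Theta(n^{0.191})$ makes this $\tilde O(n^{2.809})$. Every call computes its hull exactly, so Prop. 1 gives the answer. □

## 5 CONCLUSIONS

We decided ID in near-quadratic time and gID in near-cubic time in the input size. We proved that these problems are complete for exhaustive search over near-linear-time tests, with one and two quantifiers respectively. The completeness results are unconditional. The resulting lower bounds rest on the hardness of circuit satisfiability and of its $\forall\exists$ version, and they hold with one treatment and one outcome.

In terms of the number of variables, the bound $O(mn^4)$ improves to $\tilde O(mn^3)$ deterministically and to $O(mn^{2.81})$ in expectation. The best exponent of $n$ lies between that of triangle detection and $2.81$, and we have not determined it.

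## A PROOF OF LEMMA 2

The construction follows the idea of Heath et al. [2023] and Heath [2023]: reduce memory to cells that are used once, and route requests to them. All registers and local circuits below have size polylogarithmic in $N$.

### A.1 WRITE-ONCE REGISTERS

A *register* has two nodes per bit and one node meaning "full". A *module* has a constant number of input and output registers and a Boolean circuit. Once all its inputs are full, it runs once. For each output it computes a value and a flag, and it writes the value if the flag is 1.

We translate the circuit into rules as in Sec. 3.1, adding the "full" nodes of the module's inputs to every rule body. Further rules copy each output value and fire its "full" node when the flag is 1. Registers holding constants, $i$ or $j$ are marked full by $\top$.

Suppose the modules can be run until none is waiting with full inputs, without any register being written twice. The nodes representing the resulting register contents and circuit values can all be derived by the rules. They also form a set closed under the rules. They are therefore exactly the nodes that fire, and it suffices to construct such a system of modules.

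### A.2 MEMORY THAT IS READ ONCE

Treat the loading of $w$ as $N$ initial write instructions with fixed operands. Store the machine's memory in a binary trie indexed by addresses, of depth $O(\log N)$. Each trie node occupies one *cell*, and a null pointer represents an all-zero subtree.

To access an address, read the cells on its path and retain the sibling pointers in the machine's state. Then write a new copy of the path into fresh cells, from the leaf upward. The cells just read are no longer reachable from the root, so they are never read again.

Pad each instruction to the same number of steps, and let the machine idle after halting. We obtain a computation of $t=\tilde O(N)$ steps with a state of polylogarithmic size. Step $\tau$ writes cell $\tau$ and reads at most one earlier cell. A step that needs no read uses its own dummy cell, filled in advance. Thus every step reads exactly one cell, and all addresses read are distinct. Use $d$-bit cell addresses, where $2t\le2^d<4t$.

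Each step uses two modules. The first reads the state and issues a request containing an address. The second reads the state and the reply, and writes the next state and the new cell. The operands from $w$ are built into these modules. One further module forms the initial state from $i$ and $j$, with $j$ fixed to 1 if $T$ ignores it.

### A.3 ROUTING

For every binary string $\pi$ of length $h\le d$, create a queue of $2^{d-h}$ slots, numbered from zero. It receives, in order of issue, the requests whose addresses begin with $\pi$. Since addresses are distinct, its capacity suffices. The steps write directly into successive slots of the queue for the empty string. When $h=d$, the single slot has a module that reads the request and cell $\pi$, and replies with the cell's contents.

For $h<d$, attach a counter register to each slot $r$. It records how many requests in earlier slots have next address bit 0, and how many have next bit 1. The first counter is constant. A module reads the request and counter at slot $r$ and writes the next counter. It also determines the request's next address bit $z$ and its slot $\rho$ in queue $\pi z$.

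The request, now carrying $\rho$, passes through a butterfly array reserved for $(\pi,z)$. The array has layers $0,\dots,d-h$, each with $2^{d-h}$ positions. The request enters layer 0 at position $r$. Between layers $a$ and $a+1$, bit $a$ of its position is replaced by bit $a$ of $\rho$, counting from the least significant bit. It leaves the last layer at position $\rho$ and enters that slot of queue $\pi z$.

No two requests meet. Two requests entering the same array at $r<r'$ have destinations satisfying
$$0<\rho'-\rho\le r'-r.$$
If they met in layer $a$, their entry positions would agree except in the lowest $a$ bits, so $r'-r<2^a$. Their destinations would agree in the lowest $a$ bits, so $2^a$ would divide $\rho'-\rho$. This contradicts the displayed inequality.

Call each slot or array position a *station*. It has a request register, a reply register and at most two successors, and the request determines which successor is used. For each successor, add a module that reads the station's request and that successor's reply. It copies the reply only if that successor was used. Since each station is visited by at most one request, no register is written twice.

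Now run the steps in order. When a request reaches a slot, all earlier slots in that queue have been processed, so its counter is available. The requested cell has already been written. The reply returns along the request's path, and the next step can begin. Any module still waiting with full inputs at the end belongs to an unused successor and writes nothing. By induction, the final state is that of $T(w,i,j)$. We take the node representing acceptance in this state as the output.

There are $O(d^2\,2^d)=\tilde O(N)$ stations and modules. Each has polylogarithmic size and can be generated from its indices and $w$ in polylogarithmic time. The only inputs are $\top$ and the digits of $i$ and $j$. □
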